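# Narrow curved valleys: a nearly optimal non-monotone search for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pattern search methods solve $F(x)=0$ through the merit function $f=\frac12\|F\|^2$ alone, and non-monotone rules are meant to help them along narrow curved valleys. We determine the worst-case cost of such valleys. We consider square systems with a nonsingular Jacobian that satisfies an affine covariant Lipschitz condition. The associated measure of nonlinearity is bounded by a constant, the condition number is at most $\kappa$, and evaluations are exact. Put $\lambda=\log_2\log_2\kappa$. First, a recursive non-monotone search halves the residual in $2^{\lambda^2/2+O(\lambda\log\lambda)}$ exploratory moves, each using $O(n^2)$ values of $f$. Second, for large $\kappa$, every deterministic or randomized method that sees only $f$ and its derivatives needs $2^{\lambda^2/2-O(\lambda\log\lambda)}$ evaluations on some system of dimension at most $\log_2\kappa$. Newton's method halves the residual of the same system in $\lambda+O(1)$ steps. Third, a method that merely rejects all points whose residual exceeds $R$ times the initial one needs $\Omega((\kappa/R)^{1/3})$ evaluations in the worst case, already in two variables.

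**KEYWORDS** Nonlinear equation; pattern search; non-monotone technique; curved valley; worst-case complexity

**AMS SUBJECT CLASSIFICATIONS** 65H10; 90C56; 90C60

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We study the system

$$F(x)=0 \tag{1}$$

and the methods that solve it through the problem

$$\min_{x\in\mathbb R^n} f(x):=\tfrac12\|F(x)\|^2, \tag{2}$$

without using the components of $F$. Pattern search methods [12,18] are of this kind. They slow down when the Jacobian is ill-conditioned and the level sets of $f$ are narrow curved valleys. The usual remedy is a non-monotone acceptance rule [1,11,21], which Gasparo *et al.* [8] brought to pattern search. Amini, Kimiaei and Khotanlou [2] proposed such a method for (1), in which the reference value may even exceed the largest recent function value. Their work raises two questions. How fast can a method that sees only $f$ pass through a narrow curved valley? How much non-monotonicity does this require?

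The following assumptions separate the narrowness of a valley from its curvature. Write $J_x:=F'(x)$ and $\mathcal L(x_0):=\{x\mid f(x)\le f(x_0)\}$. Let $\sigma,M,\omega,D$ be positive, and let $\Omega$ be an open convex set containing all points within distance $1/\omega$ of $\mathcal L(x_0)$.

- **(H1)** The singular values of $J_x$ lie in $[\sigma,M]$ for all $x\in\Omega$.
- **(H2)** $\|J_x^{-1}(J_y-J_x)\|\le\omega\|y-x\|$ for all $x,y\in\Omega$.
- **(H3)** $\|J_x^{-1}F(x)\|\le D$ for all $x\in\mathcal L(x_0)$.

Assumption (H2) is an affine covariant Lipschitz condition of the type used for Newton's method [6]. The product $\omega D$ measures nonlinearity, and $\kappa:=M/\sigma$ measures narrowness. For example, take Rosenbrock's system $F(u,v)=(1-u,K(v-u^2))$ with $K\ge1$, started at $(-1,1)$. Here $\omega=2$ and $D$ is independent of $K$, while $\kappa$ is of order $K$.

With $\lambda:=\log_2\log_2\kappa$ and exact evaluations, we prove the following under (H1)–(H3).

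1. Given $\sigma,M,\omega$, a deterministic method reaches $\|F(x)\|\le\varepsilon\|F(x_0)\|$ in
$$(1+\omega D)\ln(1/\varepsilon)\,2^{\lambda^2/2+O(\lambda\log\lambda)}$$
exploratory moves, each using $O(n^2)$ values of $f$ (Theorem 4.3). This bound grows more slowly than any power of $\kappa$.
2. The term $\lambda^2/2$ cannot be improved, even with randomization, all derivatives of $f$, and an arbitrarily small fixed bound on $\omega D$ (Theorem 5.5). The hard systems have $n\le\log_2\kappa$. Hence no method that sees only $f$ has worst-case cost polynomial in $n$ and $\log\kappa$.
3. For fixed $\omega D\le1$, a method that merely rejects the points with $\|F(x)\|>R\|F(x_0)\|$ needs $\Omega((\kappa/R)^{1/3})$ evaluations in the worst case (Theorem 5.7). A cost of $\kappa^{o(1)}$ therefore requires $R\ge\kappa^{1-o(1)}$.

The known complexity bounds for direct search [19] and for non-monotone derivative-free methods [7,10] depend polynomially on the Lipschitz constant of $\nabla f$. On our class they grow like a power of $\kappa$. The bounds in [17,20] concern methods that linearize $F$ itself, and so have more information. Jarre [13] showed that piecewise linear descent paths in a particular curved valley need exponentially many segments. Our second result places no restriction on the path.

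The idea of alternating long steps with returns to the valley floor is due to Gelfand and Tsetlin [9]; see [5] for a recent analysis under fourth-order growth. The closest recursive scheme known to us is that of Kelner *et al.* [14]. It treats sums of non-interacting strongly convex functions, at a cost exponential in the number of scales. Here $f$ need not be convex, the scales interact, and their number is arbitrary. Our basic step is that of the iteratively regularized Gauss–Newton method [3]. The new element of the algorithm is a recursion that makes this step computable from $f$ alone.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. We put $g(x):=\nabla f(x)=J_x^TF(x)$ and $B_x:=J_x^TJ_x$. The letter $C$ denotes absolute constants. A point $x$ *halves the residual* if $\|F(x)\|\le\frac12\|F(x_0)\|$.

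*Organization.* Section 2 describes the class of methods and the exploratory moves. Section 3 presents the non-monotone strategy, and Section 4 bounds its cost. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Merit-function methods and exploratory moves

We use local oracles in the sense of [16].

**Definition 2.1:** A *merit-function method* is given $n,x_0,\sigma,M,\omega,D$. It chooses query points adaptively, possibly at random. A query at $x$ returns the germ of $f$ at $x$, which includes the value and all existing derivatives. An output point counts as a query.

**Definition 2.2:** Such a method is *$R$-truncated*, where $R\ge1$, if a query with $\|F(x)\|>R\|F(x_0)\|$ returns only the answer "rejected".

Suppose that a pattern search uses unacceptable trial points only through the fact of their rejection. It is then $R$-truncated whenever its reference values stay at or below $R^2f(x_0)$. For the rules in [1,11,21], this holds with $R=1$.

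For $x,y\in\Omega$, Assumption (H2) and integration along the segment give

$$J_y=J_x(I+E),\qquad F(y)=F(x)+J_x(y-x+r), \tag{3}$$

with $\|E\|\le\omega\|y-x\|$ and $\|r\|\le\frac\omega2\|y-x\|^2$.

**Remark 2.1:** Newton's method for (1) is not a merit-function method. By (3), its corrections $d_k=J_{x_k}^{-1}F(x_k)$ satisfy $\omega\|d_{k+1}\|\le(\omega\|d_k\|)^2$ while $\omega\|d_k\|\le1$. If $\omega D\le\frac12$, the iterates stay in $\Omega$ and $\|F(x_k)\|\le\kappa\,2^{1-2^k}\|F(x_0)\|$. Thus $\lambda+O(1)$ Newton steps halve the residual.

Second differences of $f$ determine $B_x$ up to an error of order $\omega\|g(x)\|$. The following procedure uses them to solve $(B_x+\nu I)s=-g(x)-\nu(x-a)$ approximately, for a given anchor point $a$.

**Procedure 1** (Exploratory move). *Input:* $x,a\in\mathbb R^n$ and $\nu,\rho,\eta>0$.

**(S.1)** Put $\Delta:=\min\{\rho/2,\ \eta/(8M^2\omega)\}$. Let $\tilde g(y)$ denote the forward-difference gradient of $f$ at $y$ with step
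$$\Delta_y:=\min\Big\{\frac\rho2,\ \frac{\eta\Delta}{8\sqrt n\,\big(\omega M\sqrt{2f(y)}+2M^2\big)}\Big\}.$$
For a unit vector $v$, let $\tilde B(v):=(\tilde g(x+\Delta v)-\tilde g(x))/\Delta$.

**(S.2)** Put $b:=-\tilde g(x)-\nu(x-a)$. If $b=0$, return $x$. Otherwise put $H:=[\tilde B(e_1),\dots,\tilde B(e_n)]$.

**(S.3)** Repeat at most $n$ times:

- Choose a unit vector $v$ such that $(H+\nu I)v$ is a multiple of $b$.
- If $\|\tilde B(v)-Hv\|\le3\eta$, return $x+s$, where $s$ is the multiple of $v$ with $(H+\nu I)s=b$.
- Otherwise replace $H$ by $H+(\tilde B(v)-Hv)v^T$.

The procedure *fails* if it produces no point. A suitable $v$ always exists, since a null vector may be used when $H+\nu I$ is singular. The procedure uses at most $(2n+1)(n+1)$ values of $f$, all within distance $\rho$ of $x$. The update in (S.3) is Broyden's, and we analyse it by the Frobenius-norm argument of [4].

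**Lemma 2.3:** *Suppose that* (H1) *and* (H2) *hold, that $\omega\rho\le1$, and that $\Omega$ contains the closed ball of radius $\rho$ about $x$. If $2\omega\|g(x)\|\le\eta<\nu/4$, then Procedure 1 returns a point $x+s$ with*

$$\|(B_x+\nu I)s+g(x)+\nu(x-a)\|\le\eta\,(4\|s\|+\rho). \tag{4}$$

**Proof:** By (3), each component of $\tilde g(y)-g(y)$ is at most $\Delta_y(\omega M\|F(y)\|+2M^2)$ in modulus. Hence $\|\tilde g(y)-g(y)\|\le\eta\Delta/8$.

Equation (3) also gives $g(x+\Delta v)=(I+E)^T\big(g(x)+B_x(\Delta v+r)\big)$, so that

$$\Big\|\frac{g(x+\Delta v)-g(x)}{\Delta}-B_xv\Big\|\le\omega\|g(x)\|+2M^2\omega\Delta. \tag{5}$$

The right-hand side is at most $3\eta/4$. Therefore $\|\tilde B(v)-B_xv\|\le\eta$ for every unit vector $v$, and initially $\|H-B_x\|_F^2\le n\eta^2$.

When an update is made, we have $\|(H-B_x)v\|>2\eta$. The update decreases $\|H-B_x\|_F^2$ by
$$\|(H-B_x)v\|^2-\|\tilde B(v)-B_xv\|^2>3\eta^2.$$
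Thus the test in (S.3) is passed within $n$ rounds.

At that moment $\|(H-B_x)v\|\le4\eta<\nu$, so $(H+\nu I)v\ne0$ and $s$ exists. Finally, $\|(B_x+\nu I)s-b\|\le4\eta\|s\|$ and $\|\tilde g(x)-g(x)\|\le\eta\rho$, which proves (4). ■

**Remark 2.2:** If $F$ is $C^2$, letting $\Delta\to0$ in (5) gives $\|\nabla^2f(x)-B_x\|\le\omega\|g(x)\|$. Under the hypotheses of Lemma 2.3, the solution of $(\nabla^2f(x)+\nu I)s=-g(x)-\nu(x-a)$ then satisfies (4). With derivatives of $f$, an exploratory move therefore costs one query.

## 3. The recursive non-monotone strategy

An exploratory move is accurate only where $\|g\|$ is small, that is, near the valley floor. A move of length $\rho$ leaves the floor by about $\omega\rho^2$, and this may increase $f$ enormously. We accept the new point without testing its function value. Returning to the floor is then a problem of the same kind with a much smaller radius, and we solve it recursively.

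Put $m:=\lceil\log_2(4\kappa)\rceil$ and $N:=\lceil\log_2(2m)\rceil$. For $\ell\ge0$, define

$$Q_\ell:=7+2\ell+\frac{2^\ell}{(\ell+1)^2},\qquad q_\ell:=2^{Q_\ell},\qquad K_\ell:=\Big\lceil\frac{2m}{Q_\ell}\Big\rceil,$$

$$\delta_0:=2^{-62},\qquad \delta_{\ell+1}:=q_\ell^3\delta_\ell^2 .$$

Given a radius $\rho_0\le\delta_0/\omega$, put $\rho_\ell:=\rho_0\delta_\ell/\delta_0$. Then $\omega\rho_\ell\le\delta_\ell$ and $\rho_{\ell+1}=q_\ell^3\delta_\ell\rho_\ell$.

**Procedure 2** (Valley search $V_\ell(a,\gamma)$).

**(S.1)** Put $x:=a$. If $\ell=N$, return $x$.

**(S.2)** For $k=K_\ell-1,\dots,1,0$:

- Put $\nu:=q_\ell^k\gamma/\rho_\ell$ and $\eta:=4q_\ell\delta_\ell\nu$.
- Compute $z$ by Procedure 1 with input $(x,a,\nu,\rho_\ell,\eta)$. Fail if $\|z-a\|>\frac32\rho_\ell$.
- Put $x:=V_{\ell+1}\big(z,(1+1/q_\ell)\,\nu\rho_\ell\big)$.

**(S.3)** Return $x$.

If an inner procedure fails, the calling procedure also fails.

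**Algorithm 1: NMVS (Non-monotone Valley Search)**

*Input:* $x_0,\sigma,M,\omega$ and $\varepsilon\in(0,\frac12]$.

For $k=0,1,\dots$, while $\|F(x_k)\|>\varepsilon\|F(x_0)\|$:

1. Put $\rho_0:=\min\{\delta_0/\omega,\ \|F(x_k)\|/\sigma\}$.
2. Run $V_0(x_k,2^{-i}M\|F(x_k)\|)$ for $i=0,\dots,m$, discarding the calls that fail.
3. Let $x_{k+1}$ minimize $f$ among $x_k$ and the returned points.

Since $\|F\|=\sqrt{2f}$, the algorithm uses only values of $f$. It enforces descent only in Step 3, which keeps every $x_k$ in $\mathcal L(x_0)$.

**Lemma 3.1:** *The parameters have the following properties.*

- (P1) *$q_\ell\ge256$, $q_{\ell+1}\ge2q_\ell$ and $\delta_\ell\le q_\ell^{-4}$. In particular, $\rho_{\ell+1}\le\rho_\ell/q_\ell$.*
- (P2) *Every call $V_\ell(a,\gamma)$ made by Algorithm 1 satisfies $\gamma+M^2\rho_\ell\le2^{2m}\gamma$. If $\ell=N$, it also satisfies $M^2\rho_N\le\gamma/q_N$.*

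**Proof:** We have $Q_0=8$, $Q_{\ell+1}\ge Q_\ell+1$ and $Q_\ell\le8\cdot2^\ell$. Moreover,
$$\sum_{i\ge0}Q_i2^{-i-1}=9+\frac{\pi^2}{12}<10.$$
Consequently,
$$\log_2(1/\delta_\ell)=2^\ell\Big(62-3\sum_{i<\ell}Q_i2^{-i-1}\Big)\ge32\cdot2^\ell\ge4Q_\ell,$$
which proves (P1).

A call in Step 2 has $M^2\rho_0/\gamma\le2^m\kappa\le2^{2m}/4$. Inner calls have a larger $\gamma$ and a smaller radius, so the first part of (P2) follows. Since $m\ge2$,
$$\log_2\frac1{q_N\delta_N}\ge24\cdot2^N\ge48m\ge2m+62.$$
Thus $2^{2m}\rho_N/\rho_0\le1/q_N$, which gives the second part. ■

## 4. Convergence analysis

Throughout this section, (H1) and (H2) hold. We compare the algorithm with the Levenberg–Marquardt step

$$p(a,\nu):=-(B_a+\nu I)^{-1}g(a),$$

which is used only in the analysis. Diagonalizing $B_a$ shows that $\|p(a,\nu)\|$ is non-increasing in $\nu$, and that

$$\|p(a,\nu/2)\|\le2\|p(a,\nu)\|,\qquad \|p(a,\nu)\|\le\|J_a^{-1}F(a)\|. \tag{6}$$

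The first lemma shows that this step hardly depends on where $F$ is linearized. None of its constants involves $\kappa$.

**Lemma 4.1:** *Let $a,x\in\Omega$, $p:=p(a,\nu)$ and $w:=F(a)+J_ap$. Suppose that $\|p\|\le\rho$, $\|x-a\|\le2\rho$ and $\omega\rho\le\delta$. Then the following hold.*

(a) *The vector $s^*:=-(B_x+\nu I)^{-1}(g(x)+\nu(x-a))$ satisfies $\|x+s^*-a-p\|\le6\delta\rho$.*

(b) *For every $\nu'>0$,*
$$\|p(x,\nu')\|\le\|x-a-p\|+4\delta\rho+(1+2\delta)\,\nu\rho/\nu'.$$

(c) $f(x)\le\frac12\|w\|^2+\|g(x)\|\,(\|x-a-p\|+4\delta\rho)$.

**Proof:** Put $u:=x-a-p$. Expanding $F(a)$ and $J_a$ about $x$ by (3) gives

$$F(x)=w+J_x(u+r),\qquad\|r\|\le4\delta\rho. \tag{7}$$

We also have $J_a^Tw=-\nu p$, and $J_x=J_a(I+E)$ with $\|E\|\le2\delta$. Multiplying (7) by $J_x^T$ therefore yields

$$g(x)=B_x(u+r)-\nu(p+r'),\qquad\|r'\|\le2\delta\rho. \tag{8}$$

It follows that $u+s^*=(B_x+\nu I)^{-1}(\nu r'-B_xr)$. The matrices $\nu(B_x+\nu I)^{-1}$ and $(B_x+\nu I)^{-1}B_x$ have norm at most one, which proves (a).

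Multiplying (8) by $(B_x+\nu'I)^{-1}$ proves (b) in the same way. Part (c) follows from (7) and the inequality $\frac12\|w\|^2\ge f(x)+F(x)^T(w-F(x))$. ■

We say that a call $V_\ell(a,\gamma)$ is *admissible* if $\|p(a,\gamma/\rho_\ell)\|\le\rho_\ell$.

**Lemma 4.2:** *Algorithm 1 evaluates $f$ only in $\Omega$. Each admissible call $V_\ell(a,\gamma)$ that it makes returns a point $x$ with*

$$\|g(x)\|\le(1+3/q_\ell)\,\gamma. \tag{9}$$

*If $\ell<N$, this point also satisfies*

$$\|x-a-p(a,\gamma/\rho_\ell)\|\le3\rho_\ell/q_\ell. \tag{10}$$

**Proof:** The test in (S.2), (P1) and downward induction on $\ell$ give two facts about every call, admissible or not. Its points $x$ and $z$ that pass the test lie within $2\rho_\ell$ of $a$, and its evaluations lie within $3\rho_\ell$ of $a$. Since $x_k\in\mathcal L(x_0)$ and $3\rho_0<1/\omega$, all these points lie in $\Omega$. So do the balls required by Lemma 2.3.

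For an admissible call,

$$\|g(a)\|=\big\|\big(B_a+(\gamma/\rho_\ell)I\big)\,p(a,\gamma/\rho_\ell)\big\|\le\gamma+M^2\rho_\ell. \tag{11}$$

Together with (P2), this proves (9) for $\ell=N$.

Let $\ell<N$, and assume the lemma for $\ell+1$. Write $q,\delta,\rho$ for the parameters with index $\ell$, and put $\rho':=\rho_{\ell+1}=q^3\delta\rho$. We claim that each pass through the loop starts with

$$\|g(x)\|\le2q\nu\rho. \tag{12}$$

For the first pass, this follows from (11), (P2) and $q^{K_\ell}\ge2^{2m}$.

Consider a pass for which (12) holds, and put $p:=p(a,\nu)$. Since $\nu\ge\gamma/\rho$, we have $\|p\|\le\rho$. Also $2\omega\|g(x)\|\le\eta<\nu/4$, so Lemma 2.3 applies. With $s^*$ as in Lemma 4.1, it gives
$$\|s-s^*\|\le4q\delta\,(4\|s\|+\rho).$$
Lemma 4.1(a) gives $\|s^*\|\le(3+6\delta)\rho$. Since $q\delta\le q^{-3}$, it follows that $\|s\|\le4\rho$. Hence $z=x+s$ satisfies

$$\|z-a-p\|\le68q\delta\rho+6\delta\rho\le70q\delta\rho. \tag{13}$$

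In particular, $z$ passes the test in (S.2).

Next, apply Lemma 4.1(b) at $z$ with $\nu':=(1+1/q)\nu\rho/\rho'$. Using (13) and (P1), we obtain
$$\|p(z,\nu')\|\le\rho'\Big(\frac{71}{q^2}+\frac{1+2\delta}{1+1/q}\Big)\le\rho'.$$
Thus the inner call is admissible. By induction, it returns a new point $x$ with
$$\|g(x)\|\le\Big(1+\frac3{2q}\Big)\Big(1+\frac1q\Big)\nu\rho\le\Big(1+\frac3q\Big)\nu\rho,$$
$$\|x-a-p\|\le70q\delta\rho+2\rho'\le\frac{3\rho}q.$$
The first inequality gives (12) for the next pass, in which $\nu$ is divided by $q$. In the last pass $\nu\rho=\gamma$, and the two inequalities are (9) and (10). ■

We can now bound the cost of the algorithm.

**Theorem 4.3:** *Suppose that* (H1)–(H3) *hold with $\kappa\ge16$, and let $0<\varepsilon\le\frac12$. Then Algorithm 1 reaches $\|F(x_k)\|\le\varepsilon\|F(x_0)\|$ after at most*

$$(1+\omega D)\ln(1/\varepsilon)\;2^{\lambda^2/2+C\lambda\log_2\lambda} \tag{14}$$

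*exploratory moves. The number of values of $f$ is $O(n^2)$ times* (14). *If $F$ is $C^2$ and Remark 2.2 is used, then* (14) *bounds the number of queries, in every dimension.*

**Proof:** Put $\vartheta:=\min\{1,\delta_0/(\omega D)\}$. We first show that

$$f(x_{k+1})\le(1-\vartheta/4)f(x_k). \tag{15}$$

Let $a:=x_k$. The call with $i=0$ is admissible, because $\|g(a)\|\le M\|F(a)\|$. Take the largest $i\le m$ whose call is admissible. Let $\gamma$ be its parameter and $x$ its output.

If $i=m$, then (9) gives
$$\sigma\|F(x)\|\le\|g(x)\|\le2\gamma\le\tfrac12\sigma\|F(a)\|,$$
and (15) follows.

If $i<m$, put $\nu:=\gamma/\rho_0$, $p:=p(a,\nu)$ and $w:=F(a)+J_ap$. The maximality of $i$ and (6) give $\|p\|>\rho_0/2$. Hence the predicted reduction satisfies
$$P:=f(a)-\tfrac12\|w\|^2=\tfrac12p^TB_ap+\nu\|p\|^2\ge\gamma\rho_0/4.$$
Lemma 4.1(c), (9) and (10) now give
$$f(x)\le\tfrac12\|w\|^2+8\gamma\rho_0/q_0\le f(a)-P/2.$$

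Let $d:=J_a^{-1}F(a)$ and $\beta:=\|p\|/\|d\|$. Since $\|d\|\le\min\{D,\|F(a)\|/\sigma\}$, we have $\vartheta/2\le\beta\le1$. The vector $p$ minimizes $\|F(a)+J_av\|$ over $\|v\|\le\|p\|$. Comparison with $v=-\beta d$ gives $\|w\|\le(1-\beta)\|F(a)\|$. Thus $P\ge\beta f(a)$, and (15) follows again.

By (15), at most $\lceil8\vartheta^{-1}\ln(1/\varepsilon)\rceil$ iterations are needed. For $\ell<N$ we have $K_\ell\le2^{N-\ell}(\ell+1)^2$. The number of exploratory moves in one iteration is therefore at most
$$(m+1)\sum_{\ell<N}\prod_{i\le\ell}K_i\le(m+1)\,N\,(N!)^2\,2^{N(N+1)/2}.$$
Since $N=\lambda+O(1)$, this proves (14). The evaluation counts follow from Section 2, with one further evaluation for each point compared in Step 3. ■

## 5. Lower bounds

In this section the starting point is the origin. Subscripts on points denote coordinates, and $x^1,x^2,\dots$ are the queries. We write $x_{<j}:=(x_1,\dots,x_{j-1})$ and $|x|_i:=\max_{j\le i}|x_j|$.

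We prove each bound for a deterministic method and a random system. Conditioning on the random choices of a method, and then averaging, gives a single hard system for each randomized method.

The first lemma is the classical covering by shifted grids.

**Lemma 5.1:** *For $1\le d<n$ and $r>0$, there is a locally finite family $\mathcal B(d,r)$ of smooth functions $b:\mathbb R^d\to[0,1]$ with the following properties.*

- *Each support has diameter at most $r$ in the maximum norm.*
- *Each point lies in at most $n$ supports, and some $b$ equals one there.*
- *The partial derivatives of order $k\le2$ are bounded by $C(n/r)^k$.*

**Proof:** For $s=0,\dots,n-1$, take the grid of cubes with vertices $r\mathbb Z^d+(sr/n)(1,\dots,1)$. For each cube, take a product of one-variable cutoffs that is supported in its interior and equals one at distance at least $r/(2n)$ from its faces. Each coordinate of a given point is closer than $r/(2n)$ to a grid hyperplane for at most one value of $s$. Since $d<n$, some $s$ is suitable for all coordinates. ■

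### 5.1. A valley that hides its soft directions

Let $L$ be a sufficiently large integer, and put

$$n:=L2^{L+2}+1,\qquad T:=2^{L(L-1)/2},\qquad\theta:=2^{-L^2},\qquad W:=\theta^{-5}.$$

For $\ell\ge1$, put

$$r_\ell:=\theta^{2^{\ell+1}-3},\qquad\alpha_\ell:=\theta r_\ell^2,\qquad\tau_\ell:=\theta\alpha_\ell,\qquad k_\ell:=2^{\ell+2}.$$

Then $r_1=\theta$, $r_{\ell+1}=\theta\tau_\ell$ and $\theta^{k_\ell}=\theta^4\tau_\ell$.

For $2\le j\le n$, define

$$\phi_j(x_{<j}):=\sum_{\ell=1}^L\alpha_\ell\sum_b\xi_{j,\ell,b}\,b(x_{<j}).$$

The inner sum runs over those $b\in\mathcal B(j-1,r_\ell)$ whose support omits the origin. The coefficients $\xi_{j,\ell,b}$ are independent and uniform on $[-1,1]$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put

$$y_1:=x_1-1,\qquad y_j:=x_j-\psi(x_j)\,\phi_j(x_{<j})\quad(j\ge2).$$

The valley floor is the curve $y_2=\dots=y_n=0$. We modify the components slightly, so that an error in a stiff component conceals the softer ones exactly. Put $\chi(t):=t^2\psi(t/4)$ and, for $i<j$, put $\psi_{ij}:=\psi(y_j/\theta^{j-i})$. Define

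$$\zeta_j:=\sum_{i<j}W^{i-j}\chi(y_i)\,\frac{1-\psi_{ij}}{y_j^2}\prod_{i<k<j}\psi_{ik},$$

$$\Phi_j:=y_j\sqrt{1-\zeta_j},\qquad F_j:=W^{(j-1)/2}\Phi_j. \tag{16}$$

Each quotient is smooth, since its numerator vanishes near $y_j=0$.

**Lemma 5.2:** *For large $L$ and every choice of coefficients, $F$ is $C^\infty$ and $\|F(0)\|=1$. Assumptions* (H1)–(H3) *hold with $\Omega=\mathbb R^n$ and*

$$\sigma=\tfrac12,\qquad M=2W^{(n-1)/2},\qquad\omega=\sqrt\theta,\qquad D=2.$$

*Moreover, there is a function $f_{\rm fix}$, independent of the coefficients, such that*

$$f=f_{\rm fix}+\frac12\sum_{i=1}^nW^{i-1}\chi(y_i)\prod_{j>i}\psi_{ij}. \tag{17}$$

**Proof:** By Lemma 5.1, $\phi_j$ and its partial derivatives of order at most two are bounded by $CLn^3\theta$.

Regard the $i$th term of $\zeta_j$ as a function of $y$, and put $\epsilon:=\theta^{j-i}$. Its factors depend on different variables. For $s\le2$, the derivative of order $s$ of $(1-\psi_{ij})/y_j^2$ is at most $C\epsilon^{-2-s}/(1+|y_j|)$. The derivative of order $s$ of $\psi_{ik}$ is at most $C\epsilon^{-s}$, and $0\le\psi_{ik}\le1$. The function $\chi$ and its first two derivatives are bounded.

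Since $W^{i-j}=\epsilon^5$, this term and its partial derivatives up to order two are at most $C\epsilon/(1+|y_j|)$. Summing over $i$ gives the bound $C\theta/(1+|y_j|)$ for $\zeta_j$ and its derivatives. Hence $\Phi_j$ is smooth, and $\Phi_j-y_j$ has partial derivatives in $y$ up to order two bounded by $C\theta$.

By the chain rule, $\|\Phi'(x)-I\|$ and the Lipschitz constant of $\Phi'$ are at most $n^{O(1)}\theta$. For large $L$, this is at most $\sqrt\theta/2$. Assumption (H1) follows, and so does (H2), because
$$J_x^{-1}(J_{x'}-J_x)=\Phi'(x)^{-1}\big(\Phi'(x')-\Phi'(x)\big).$$
Since $\phi_j(0)=0$, we have $F(0)=-e_1$. On the level set, $\|J_x^{-1}F(x)\|\le2\|\Phi(x)\|\le2$, which is (H3).

Finally, the telescoping identity
$$\sum_{j>i}(1-\psi_{ij})\prod_{i<k<j}\psi_{ik}=1-\prod_{j>i}\psi_{ij}$$
gives (17) with $f_{\rm fix}=\frac12\sum_iW^{i-1}(y_i^2-\chi(y_i))$. For $i\ge2$ we have $y_i^2-\chi(y_i)=x_i^2-\chi(x_i)$. Indeed, both sides vanish if $|x_i|\le1$, and otherwise $y_i=x_i$. Thus $f_{\rm fix}$ does not depend on the coefficients. ■

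We say that $x$ *opens level $i$* if $|y_j(x)|\le\theta^{j-i}$ for all $j>i$. Every point opens level $n$, and a point that opens one level opens all higher levels. If $x$ does not open level $i$, the $i$th term of the sum in (17) vanishes near $x$.

The next lemma says that a method cannot make $y_j$ small without first having seen it nearby.

**Lemma 5.3:** *With probability at least $1-TnL\theta$, the following holds for all $t\le T$, $2\le j\le n$ and $\ell\le L$. If $x_1^t\ge\frac14$ and $|y_j(x^t)|\le\tau_\ell$, then some query $x^s$ with $s<t$ opens level $j$ and satisfies $|x^s-x^t|_{j-1}\le r_\ell$.*

**Proof:** We give the method additional information. At a query $x$, go through $i=n,n-1,\dots,2$ for as long as $x$ opens level $i$. At level $i$, reveal all coefficients of $\phi_i$ whose functions $b$ have $x_{<i}$ in their support.

The coefficients revealed down to level $i$ determine the germs of $y_i,\dots,y_n$. They therefore determine whether level $i-1$ is open. By (17), the revealed coefficients also determine the germ of $f$. Each choice of a coefficient to reveal depends only on earlier revealed values. Conditionally on the history, the remaining coefficients are thus independent and uniform.

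Fix $t,j,\ell$, and condition on a history for which $x_1^t\ge\frac14$ and no suitable $s$ exists. Choose $b\in\mathcal B(j-1,r_\ell)$ with $b(x^t_{<j})=1$. Its support omits the origin, and its coefficient has not been revealed.

The inequality $|y_j(x^t)|\le\tau_\ell$ forces $|x_j^t|\le\frac12$, and hence $|x_j^t-\phi_j(x^t_{<j})|\le\tau_\ell$. Given all other coefficients, this has probability at most $\tau_\ell/\alpha_\ell=\theta$. A union bound completes the proof. ■

### 5.2. Counting the queries

For $k\ge0$ and $1\le\ell\le L+1$, define $U(k,\ell):=0$ if $\ell=L+1$ or $k<k_\ell$. Otherwise, define

$$U(k,\ell):=1+U(k-k_\ell,\ell)+U(k-k_\ell,\ell+1). \tag{18}$$

This recurrence is a variant of the one for partitions into powers of two [15], which explains the growth rate.

**Lemma 5.4:** *Suppose that the event of Lemma 5.3 occurs. Let $t\le T$, $1\le\ell\le L+1$ and $k:=n-i$. If $x^t$ opens level $i$ and $x_1^t\ge\frac14+2kr_\ell$, then there is a query $x^s$ with*

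$$s\le t-U(k,\ell)\qquad\text{and}\qquad|x^s-x^t|_i\le2kr_\ell.$$

**Proof:** We use induction on $k$. If $U(k,\ell)=0$, take $s=t$. Otherwise put $j:=i+k_\ell$ and $k':=k-k_\ell$.

The point $x^t$ opens level $j$. The induction hypothesis for $(j,\ell+1)$ gives an index $t_1\le t-U(k',\ell+1)$ with
$$|x^{t_1}-x^t|_j\le2nr_{\ell+1}\le\tau_\ell/4.$$
The function $y_j$ depends only on the first $j$ coordinates, and for large $L$ it is $2$-Lipschitz for $|\cdot|_j$. Since $x^t$ opens level $i$,
$$|y_j(x^{t_1})|\le\theta^{k_\ell}+\tau_\ell/2\le\tau_\ell.$$

We also have $x_1^{t_1}\ge\frac14$. Lemma 5.3 therefore gives an index $t_2<t_1$ such that $x^{t_2}$ opens level $j$ and $|x^{t_2}-x^{t_1}|_{j-1}\le r_\ell$. Consequently,
$$|x^{t_2}-x^t|_i\le2r_\ell\qquad\text{and}\qquad x_1^{t_2}\ge\tfrac14+2k'r_\ell.$$

Apply the induction hypothesis for $(j,\ell)$ to $x^{t_2}$. It gives $s\le t_2-U(k',\ell)$ with $|x^s-x^{t_2}|_j\le2k'r_\ell$. Then $|x^s-x^t|_i\le2kr_\ell$, and $s\le t-U(k,\ell)$ by (18). ■

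**Theorem 5.5:** *Fix $h>0$, and let $\kappa$ be sufficiently large. For every merit-function method there is a $C^\infty$ system of dimension $n\le\log_2\kappa$ with the following properties. It satisfies* (H1)–(H3) *with $\Omega=\mathbb R^n$, $M/\sigma\le\kappa$ and $\omega D\le h$. With probability at least $\frac12$, none of the first*

$$2^{\lambda^2/2-C\lambda\log_2\lambda}$$

*queries halves the residual.*

**Proof:** For the system (16), we have $\log_2(M/\sigma)=2+10L^32^L$. Take the largest $L$ for which this is at most $\log_2\kappa$. Then $L=\lambda-O(\log\lambda)$ and $n\le\log_2\kappa$. For large $\kappa$, we also have $\omega D=2\sqrt\theta\le h$ and $TnL\theta\le\frac12$.

Assume that the event of Lemma 5.3 occurs and that $\|F(x^t)\|\le\frac12$ for some $t\le T$. Then $x_1^t\ge\frac12\ge\frac14+2nr_1$. For $j\ge2$,
$$|y_j(x^t)|\le2|\Phi_j(x^t)|\le W^{-(j-1)/2}\le\theta^{j-1}.$$
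Thus $x^t$ opens level one, and Lemma 5.4 gives $t>U(n-1,1)$.

For $\ell\le L$, unrolling (18) gives
$$U(k,\ell)=\sum_{s=1}^{\lfloor k/k_\ell\rfloor}\big(1+U(k-sk_\ell,\ell+1)\big).$$
Hence $U(n-1,1)$ is at least the number of tuples $(s_1,\dots,s_L)$ of positive integers with $\sum_\ell s_\ell k_\ell\le n-1$. Every tuple with $s_\ell\le2^{L-\ell}$ qualifies. Therefore $U(n-1,1)\ge2^{L(L-1)/2}=T$, which contradicts $t\le T$.

Since $\log_2T=\lambda^2/2-O(\lambda\log\lambda)$, the theorem follows. ■

Theorems 4.3 and 5.5 together give the following corollary.

**Corollary 5.6:** *Fix $h>0$, and consider the $C^2$ systems satisfying* (H1)–(H3) *with $M/\sigma\le\kappa$ and $\omega D\le h$. Let $\mathcal N(\kappa)$ be the least number of queries with which some merit-function method halves the residual of every such system with probability greater than $\frac12$. Then*

$$\log_2\mathcal N(\kappa)=\tfrac12\lambda^2+O(\lambda\log\lambda)\qquad(\kappa\to\infty).$$

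*The same formula holds if queries return only values of $f$ and the dimension is restricted to $n\le\log_2\kappa$.*

### 5.3. How much non-monotonicity is needed

Procedure 2 works at points where $f$ may be far larger than $f(x_0)$. The last theorem shows that this cannot be avoided.

**Theorem 5.7:** *There is an absolute constant $c>0$ with the following property. Let $0<h\le1$, $R\ge1$ and $\kappa\ge4$. For every $R$-truncated method there is a $C^\infty$ system in two variables satisfying* (H1)–(H3) *with $M/\sigma=\kappa$ and $\omega D=h$. On this system, with probability at least $\frac12$, none of the first $\lfloor c\,(h\kappa/R)^{1/3}\rfloor$ queries halves the residual.*

**Proof:** Let $T\ge1$ be the number of queries, and put $r:=1/(4T)$ and $\alpha:=c_1hr^2$. Define $\phi:=\alpha\sum_b\xi_b\,b$, where the sum runs over the $b\in\mathcal B(1,r)$ whose support omits the origin. The $\xi_b$ are independent and uniform on $[-1,1]$. Choose the absolute constant $c_1$ so that $|\phi'|\le h/2$ and $|\phi''|\le h/2$. The system
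$$F(x):=\Big(x_1-1,\ \frac\kappa4\big(x_2-\phi(x_1)\big)\Big)$$
has $\|F(0)\|=1$. It satisfies (H1)–(H3) on $\mathbb R^2$ with $\sigma=\frac12$, $M=\kappa/2$, $\omega=h/2$ and $D=2$.

Consider an auxiliary run in which query $t$ is answered correctly if $x_1^t\le tr$, and is rejected otherwise. In this run, $x^t$ depends only on the coefficients whose supports meet $(-\infty,(t-1)r]$.

If $x_1^t>tr$, a function $b$ with $b(x_1^t)=1$ has its support outside that half-line. Hence the conditional probability that $\|F(x^t)\|\le R$ is at most $4R/(\kappa\alpha)$. The probability that the auxiliary run contains a wrong answer is therefore at most
$$\frac{4RT}{\kappa\alpha}=\frac{64RT^3}{c_1h\kappa}.$$
This is at most $\frac12$ when $T\le(c_1h\kappa/(128R))^{1/3}$.

If there is no wrong answer, the auxiliary run is the true run. Every query that is not rejected then has $x_1^t\le\frac14$, so its residual is at least $\frac34$. ■

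## 6. Concluding remarks

Under (H1)–(H3) with a fixed bound on $\omega D$, halving the residual from the merit function and its derivatives costs $(\log_2\kappa)^{(1/2+o(1))\log_2\log_2\kappa}$ queries in the worst case. Values of $f$ suffice, at the price of a factor $O(n^2)$. Thus a narrow curved valley need not cost a power of $\kappa$, although it does for every method that merely rejects points above a fixed multiple of the initial residual. Passing from (1) to (2) still loses information, since Newton's method needs only $\log_2\log_2\kappa+O(1)$ steps when $\omega D\le\frac12$.

These results concern exact evaluations. The constants of Algorithm 1 are large, and we make no claim about its practical speed. The algorithm uses numerical values of $f$ and does not keep its iterates on a lattice, so it is not a generalized pattern search in the sense of [18]. We do not know whether comparisons of function values alone attain the same bound. The sharp dependence on $\kappa$ in a fixed dimension also remains open.

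## References

[1] M. Ahookhosh and K. Amini, *An efficient nonmonotone trust-region method for unconstrained optimization*, Numer. Algorithms 59 (2012), pp. 523–540.

[2] K. Amini, M. Kimiaei, and H. Khotanlou, *A non-monotone pattern search approach for systems of nonlinear equations*, Int. J. Comput. Math. 96 (2019), pp. 33–50.

[3] A.B. Bakushinskii, *The problem of the convergence of the iteratively regularized Gauss–Newton method*, Comput. Math. Math. Phys. 32 (1992), pp. 1353–1359.

[4] C.G. Broyden, J.E. Dennis, and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl. 12 (1973), pp. 223–245.

[5] D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[6] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal. 16 (1979), pp. 1–10.

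[7] A. Ding, T.H. Tran, and L.N. Vicente, *Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization*, arXiv:2609.11567, 2026.

[8] M.G. Gasparo, A. Papini, and A. Pasquali, *Nonmonotone algorithms for pattern search methods*, Numer. Algorithms 28 (2001), pp. 171–186.

[9] I.M. Gelfand and M.L. Tsetlin, *The principle of nonlocal search in automatic optimization systems*, Dokl. Akad. Nauk SSSR 137 (1961), pp. 295–298.

[10] G.N. Grapiglia and F. Chorobura, *Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations*, Comput. Appl. Math. 40 (2021).

[11] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal. 23 (1986), pp. 707–716.

[12] R. Hooke and T.A. Jeeves, *Direct search solution of numerical and statistical problems*, J. ACM 8 (1961), pp. 212–229.

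[13] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw. 28 (2013), pp. 478–484.

[14] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, *Big-step-little-step: Efficient gradient methods for objectives with multiple scales*, Proceedings of the Conference on Learning Theory, 2022.

[15] K. Mahler, *On a special functional equation*, J. London Math. Soc. 15 (1940), pp. 115–123.

[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] B. Polyak and A. Tremba, *Solving underdetermined nonlinear equations by Newton-like method*, arXiv:1703.07810, 2017.

[18] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim. 7 (1997), pp. 1–25.

[19] L.N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim. 1 (2013), pp. 143–153.

[20] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

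[21] H. Zhang and W.W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim. 14 (2004), pp. 1043–1056.
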